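\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\eps}{\varepsilon}

\title{Limits of variable elimination for the multi-item inventory lot-sizing problem with supplier selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $NI$ items, $NJ$ suppliers and $NT$ periods, the facility location formulation of uncapacitated lot-sizing with supplier selection has $\Theta(NI\times NJ\times NT^2)$ purchasing variables. C\'ardenas-Barr\'on, Melo and Santos fix many of them to zero, using an exact preprocessing test and a time-window heuristic. We study how far any deterministic polynomial-time rule can take such elimination when costs are time-independent. Unless $\mathrm{P}=\mathrm{NP}$, a rule that preserves the optimal value cannot always remove more than a fraction $2/NT$ of the variables. If the optimal value may grow by a factor $1+\eps$, however, we give a rule that keeps on average only $O(\eps^{-2})$ variables per item, supplier and period, up to two logarithmic factors. Our main result is that this dependence on $\eps$ is optimal. Unless $\mathrm{NP}=\mathrm{RP}$, every such rule keeps $\Omega(\eps^{-2})$ variables per item, supplier and period on some instances with $NT=\Theta(\eps^{-2})$. The exponent two cannot be lowered at the price of factors polylogarithmic in the input size.
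\end{abstract}

\section{Introduction}

In the multi-item inventory lot-sizing problem with supplier selection (MIILSPSS), a buyer meets known demands for several items by placing orders with several suppliers. Each order has a fixed cost, and each unit has a price and a holding cost. Strong formulations of this problem are large, so it is common to discard most of their variables before calling a solver. This paper asks how many variables can be discarded when the quality of the remaining model must be guaranteed.

Basnet and Leung (2005) introduced the MIILSPSS. C\'ardenas-Barr\'on, Gonz\'alez-Velarde and Trevi\~no-Garza (2015) solve it heuristically over reduced sets of variables, and Kirschstein and Meisel (2019) apply kernel search to a richer model. C\'ardenas-Barr\'on, Melo and Santos (2021) prove NP-hardness and study a facility location formulation in the sense of Krarup and Bilde (1977). They shrink it in two ways. Their preprocessing test preserves the optimal value and removes up to about 90\% of the purchasing variables in their experiments, although their largest instances still exhaust the memory. Their heuristic allows each demand to be bought only within a window of $K$ periods, which leaves $O(NI\times NJ\times NT\times K)$ variables but gives no guarantee on the cost.

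Worst-case analyses exist for particular ways of simplifying lot-sizing models. Bitran, Magnanti and Yanasse (1984) bound the errors caused by aggregating products and partitioning the horizon. Absi and van den Heuvel (2019) show that relax-and-fix heuristics can have unbounded ratios. Van Vyve and Wolsey (2006) trade the size of a relaxation against its strength, whereas eliminating variables produces a restriction. Outside lot-sizing, the closest work is that of Kilby, Slaney and Walsh (2005), on the hardness of identifying edges that lie in all optimal tours, and that of Lokshtanov, Panolan, Ramanujan and Saurabh (2017), on preprocessing with a bounded loss. We know of no earlier bound for the MIILSPSS that applies to all polynomial-time elimination rules.

\subsection{Main contributions and organization}

The \emph{width} of a restricted formulation is its number of purchasing variables divided by $NI\times NJ\times NT$. The full formulation has width $(NT+1)/2$, and the window heuristic has width at most $K$. We prove three results about deterministic polynomial-time rules.

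\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, exact preprocessing removes only a vanishing fraction of the variables in the worst case (Theorem~\ref{thm:exact}).
\item A relative loss of at most $\eps$ can be guaranteed with width
\[
O\bigl(\eps^{-2}(1+\ln NT)(1+\ln(NI\times NT))\bigr)
\]
(Theorem~\ref{thm:upper}). The rule does not have to find a near-optimal plan in order to keep one.
\item Unless $\mathrm{NP}=\mathrm{RP}$, width $\Omega(\eps^{-2})$ is necessary in the worst case, and polylogarithmic factors cannot reduce the exponent (Theorem~\ref{thm:lower}).
\end{enumerate}

Several tools are borrowed. Solving a hard problem by repeatedly discarding candidates goes back to Selman (1979), and Lemma~\ref{lem:exclude} is a variant of a theorem of Sivakumar (1999). Cutting a sorted list at its first sampled element is the device used by Thorup and Zwick (2005). The item--supplier graph of Section~\ref{sec:lower} is dense and splits into large induced matchings; graphs of this kind were constructed by Birk, Linial and Meshulam (1993).

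Section~\ref{sec:def} defines elimination rules and treats the exact case. Section~\ref{sec:upper} presents the new rule. Section~\ref{sec:lower} proves the lower bound on the width, and Section~\ref{sec:final} discusses the scope of the results.

\section{Problem definition and facility location formulation}
\label{sec:def}

Let $I$, $J$ and $T=\{1,\ldots,NT\}$ be the sets of items, suppliers and periods, with $|I|=NI$ and $|J|=NJ$. Item $i$ has demand $d^i_k$ in period $k$, unit price $P_{ij}$ at supplier $j$, and holding cost $H_i$ per unit and period. Ordering from $j$ in any period incurs the transaction cost $O_j$. All data are nonnegative rationals. There are no capacities, initial stocks or backlogs.

Let $y^j_t$ indicate an order from $j$ in period $t$, and let $X^{ij}_{tk}$ be the amount of item $i$ in that order which is consumed in period $k\ge t$. The facility location formulation is
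\begin{align}
z^*=\min\ &\sum_{j\in J}\sum_{t\in T}O_jy^j_t+\sum_{i\in I}\sum_{j\in J}\sum_{t\le k}\bigl(P_{ij}+(k-t)H_i\bigr)X^{ij}_{tk}\label{FL0}\\
&\sum_{j\in J}\sum_{t=1}^kX^{ij}_{tk}=d^i_k,\qquad\text{for } i\in I,\ k\in T,\\
&0\le X^{ij}_{tk}\le d^i_ky^j_t,\qquad\text{for } i\in I,\ j\in J,\ 1\le t\le k\le NT,\\
&y^j_t\in\{0,1\},\qquad\text{for } j\in J,\ t\in T.\label{FL3}
\end{align}

We call $(j,t)$ an \emph{order}, and $(i,k)$ a \emph{demand} if $d^i_k>0$. A \emph{plan} opens some orders and assigns each demand $(i,k)$ to one open order $(j,t)$ with $t\le k$. The demand then has \emph{service cost} $d^i_k(P_{ij}+(k-t)H_i)$, of which $d^i_k(k-t)H_i$ is its holding cost.

\subsection{Elimination rules}

An \emph{elimination rule} is a deterministic algorithm that reads an instance and returns a set $\mathcal A$ of $X$ variables. Let $z(\mathcal A)$ be the optimal value of \eqref{FL0}--\eqref{FL3} when the other $X$ variables are fixed to zero. If finite, this value is attained by a plan, since each demand can use its cheapest available open order. The rule has \emph{loss} $\eps$ if $z(\mathcal A)\le(1+\eps)z^*$ on every instance. Its \emph{width} on an instance is $|\mathcal A|/(NI\times NJ\times NT)$.

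The preprocessing of C\'ardenas-Barr\'on et al.\ (2021), which compares $O_j$ with $(k-t)H_id^i_k$, has loss zero. Their heuristic keeps the variables with $k-t<K$, and its loss is unbounded for fixed $K$. Indeed, with one item, one supplier, unit demands, $O_1=1$ and no other costs, $z^*=1$ and $z(\mathcal A)=\lceil NT/K\rceil$.

In the constructions below, a supplier \emph{sells} an item if its price for that item is zero. Unspecified prices equal a large number $\Gamma$, and unspecified demands are zero. We write $\vc(G)$ for the minimum size of a vertex cover of a graph $G$.

\subsection{NP-hardness of exact preprocessing}

\begin{theorem}\label{thm:exact}
Unless $\mathrm{P}=\mathrm{NP}$, for every polynomial-time rule of loss zero there are instances, with $NI$, $NJ$ and $NT$ arbitrarily large, on which it eliminates at most a fraction $2/NT$ of the $X$ variables.
\end{theorem}

\begin{proof}
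Suppose that a rule eliminates more whenever $NI$, $NJ$ and $NT$ are large. We use it to compute $\vc(G)$ for any large graph $G$. Give each vertex of $G$ a new partner, let $V$ be the resulting vertex set, and put $v=|V|$. For $U\subseteq V(G)$, obtain $G_U$ by joining each vertex of $U$ to its partner. Then $\vc(G_U)$ is the minimum size of a cover of $G$ containing $U$.

Let $m=v(v+1)$. Given $mv$ sets $U_{jt}$, with $1\le j\le m$ and $1\le t\le v$, we show how to discard one without changing the minimum of $\vc(G_{U_{jt}})$. Set $NT=v$ and $\Gamma=2v^2$. Create $m$ \emph{main} suppliers of transaction cost $v^2$, one supplier of cost $1$ for each vertex of $V$, and one supplier of cost $0$. The items are as follows.
\begin{itemize}
\item For each period $t$ and pair $e\subseteq V$, one item has unit demand in $t$ and holding cost $\Gamma$. It is sold by the two vertices of $e$, and by main supplier $j$ if $e$ is not an edge of $G_{U_{jt}}$.
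\item One item has unit demand in period $v$ and no holding cost. It is sold by all main suppliers.
\item Each of $v^4$ \emph{light} items has unit demand in every period and no holding cost. It is sold by all main suppliers, and has price $v^{-5}$ at the supplier of cost $0$.
\end{itemize}
A period without a main order needs $v-1$ vertex orders to avoid paying $\Gamma$. Hence the best plan whose only main order is $(j,t)$ costs
\[
v^2+(v-1)^2+\vc(G_{U_{jt}})+(t-1)/v<2v^2 .
\]
It must assign all light demands of periods $k\ge t$ to $(j,t)$. A plan with no main order or with several costs at least $2v^2$. Since $(t-1)/v<1$, the main order of every optimal plan minimizes $\vc(G_{U_{jt}})$.

At most a fraction $1/v$ of the items are not light, and at most a fraction $1/v$ of the suppliers are not main. So the rule eliminates some $X^{ij}_{tk}$ with $i$ light and $j$ main. A surviving optimal plan has a main order other than $(j,t)$, and $U_{jt}$ can be discarded.

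Now start with the list $\{\emptyset\}$. In each stage, replace every listed set $U$ that leaves some edge $uu'$ of $G$ uncovered by $U\cup\{u\}$ and $U\cup\{u'\}$. Then discard sets as above until fewer than $mv$ remain. The minimum of $\vc(G_U)$ over the list always equals $\vc(G)$. After $|V(G)|$ stages every listed set is a cover, and the smallest is a minimum cover.
\end{proof}

\section{An elimination rule with bounded loss}
\label{sec:upper}

Let $\alpha=\sum_{q=1}^{NI\times NT}1/q$ and $\lambda=\sum_{q=1}^{NT}1/q$.

\begin{theorem}\label{thm:upper}
There is a polynomial-time rule that, given an instance and a rational $\eps\in(0,1]$, has loss $\eps$ and width at most $68\alpha\lambda/\eps^2$.
\end{theorem}

Subsection~\ref{sec:periods} restricts each supplier to a set of periods whose total transaction cost is moderate. Subsection~\ref{sec:sample} uses a small sample of these orders to shorten the list of options of each demand.

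\subsection{Restricting the ordering periods}
\label{sec:periods}

Formulation \eqref{FL0}--\eqref{FL3} is an uncapacitated facility location problem with at most $NI\times NT$ clients. For arbitrary nonnegative costs, the greedy algorithm approximates this problem within the harmonic number of the number of clients (Hochbaum, 1982). It thus gives a \emph{reference plan} of cost at most $\alpha z^*$.

Let $\beta_k$ be the transaction costs that this plan pays in period $k$, plus its service costs for the demands of period $k$. Define
\begin{equation}\label{eq:omega}
\omega_u=\sum_{k>u}\frac{\beta_k}{k-u}\quad(u\in T),
\qquad\text{so that}\qquad
\sum_{u\in T}\omega_u\le\lambda\sum_{k\in T}\beta_k\le\alpha\lambda z^* .
\end{equation}
These computable numbers bound the cost of advancing an order of an unknown optimal plan.

\begin{lemma}\label{lem:local}
Let $(j,t)$ be an order of an optimal plan, and let $a_k$ be the total holding cost of the demands of period $k$ assigned to it. Then $\sum_{k=t}^l a_k\le\sum_{k=t}^l\beta_k$ for every $l\ge t$.
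\end{lemma}

\begin{proof}
Consider the demands of periods $t,\ldots,l$ assigned to $(j,t)$. If the reference order of such a demand is earlier than $t$, its holding cost in the optimal plan is at most its reference service cost. The other demands have their reference orders in $[t,l]$. We could open those orders and move these demands to them. By optimality, their present total service cost is therefore at most their reference service costs plus the reference transaction costs in $[t,l]$. Holding costs do not exceed service costs, so adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $(j,t)$ be an order of an optimal plan, and let $t'<t$. The order can be replaced by $(j,t')$ and some reference orders, with each of its demands assigned to $(j,t')$ or to its own reference order, at an additional cost of at most $4\sum_{u=t'}^{t-1}\omega_u$.
\end{lemma}

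\begin{proof}
Put $\Delta=t-t'$ and $W=\sum_{u=t'}^{t-1}\omega_u$. Let $h_k=1$ for $t'<k<t+\Delta$, and $h_k=\Delta/(k-t)$ for $k\ge t+\Delta$. The coefficient of $\beta_k$ in $W$ is at least $1$ if $t'<k\le t$, and at least $\Delta/(k-t+\Delta)$ if $k\ge t$. In both cases it is at least $h_k/2$, so
\begin{equation}\label{eq:h}
\sum_{k>t'}h_k\beta_k\le2W .
\end{equation}

First consider the demands $(i,k)$ of the order with $k<t+\Delta$. If the reference order is in period $t'$ or earlier, assign the demand to $(j,t')$. Its cost grows by $d^i_kH_i\Delta$, which is at most its reference service cost. Otherwise open its reference order, whose period lies in $(t',t+\Delta)$, and use it. Together these changes cost at most $\sum_{t'<k<t+\Delta}\beta_k\le2W$.

Assign the demands with $k\ge t+\Delta$ to $(j,t')$. This costs an additional $\sum_{k\ge t+\Delta}h_ka_k$. As $h_k$ is nonnegative and nonincreasing, Lemma~\ref{lem:local} and summation by parts give $\sum_{k\ge t}h_ka_k\le\sum_{k\ge t}h_k\beta_k$. By \eqref{eq:h}, this is at most $2W$.
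\end{proof}

For each supplier $j$, build a set $T_j$ of periods as follows. Start with period $1$. After selecting $t'$, select the first $t>t'$ with $\sum_{u=t'}^{t-1}\omega_u>\eps O_j/8$, if there is one. Let $C=\{(j,t):t\in T_j\setminus\{1\}\}$, and write $c(R)$ for the total transaction cost of a set $R$ of orders.

\begin{lemma}\label{lem:grid}
We have $c(C)\le8\alpha\lambda\,NJ\,z^*/\eps$. Moreover, some plan of cost at most $(1+\eps/2)z^*$ assigns every demand to an order of $C$, to an order of period $1$, or to its reference order.
\end{lemma}

\begin{proof}
The sums that define the successive elements of $T_j$ have disjoint ranges. By \eqref{eq:omega}, $(|T_j|-1)\eps O_j/8\le\alpha\lambda z^*$, which gives the first claim.

For each order $(j,t)$ of an optimal plan with $t\notin T_j$, apply Lemma~\ref{lem:shift} with the last $t'\in T_j$ before $t$. The additional cost is at most $\eps O_j/2$. Different orders serve disjoint sets of demands, so all replacements can be made together, at an additional cost of at most $\eps z^*/2$.
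\end{proof}

\subsection{Sampling the orders}
\label{sec:sample}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each demand $(i,k)$, list the orders $(j,t)\in C$ with $t\le k$ by nondecreasing service cost. Given $R\subseteq C$, cut each list just after its first member of $R$, leaving it whole if there is none. Let $\ell(R)$ be the total length of the resulting lists. For each demand, keep the variables of its shortened list, of the $NJ$ orders of period $1$, and of its reference order. This defines $\mathcal A$.

Take the plan of Lemma~\ref{lem:grid} and also open $R$. A demand whose variable was eliminated can move to the first member of $R$ in its list, which is no more expensive. Hence
\begin{equation}\label{eq:loss}
z(\mathcal A)\le(1+\eps/2)z^*+c(R).
\end{equation}

Put each order of $C$ in $R$ independently with probability $p$, where $1/p=NJ\lceil32\alpha\lambda/\eps^2\rceil$. Each shortened list has expected length at most $1/p$. Therefore
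\[
\Phi(R)=\frac{c(R)}{p\,c(C)}+\frac{p\,\ell(R)}{NI\times NT}
\]
has expectation at most $2$; the first term is omitted if $c(C)=0$. An entry of a list is kept exactly when no earlier entry lies in $R$, so conditional expectations of $\Phi$ can be computed in polynomial time. Deciding the orders one at a time, without increasing the conditional expectation, gives a set $R$ with $\Phi(R)\le2$.

For this set, $c(R)\le2p\,c(C)\le\eps z^*/2$, so the loss is $\eps$ by \eqref{eq:loss}. Also $\ell(R)\le2\,NI\times NT/p$, so the width is at most $2+2\lceil32\alpha\lambda/\eps^2\rceil\le68\alpha\lambda/\eps^2$.
\end{proof}

\section{On the width of polynomial-time rules}
\label{sec:lower}

The rule of Section~\ref{sec:upper} pays one factor $1/\eps$ for the choice of periods and another for the sample. We now show that their product cannot be avoided. Let $N$ denote the encoding length of an instance.

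\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following statements hold unless $\mathrm{NP}=\mathrm{RP}$.
\begin{enumerate}
\item[(a)] For each fixed $\eps\in(0,c_0]$, every polynomial-time rule of loss $\eps$ has width at least $c_0/\eps^2$ on infinitely many instances with $NT=\Theta(\eps^{-2})$.
\item[(b)] For no constants $\theta<2$ and $\kappa$ is there a rule that, given an instance and $\eps$, runs in time polynomial in $N$ and $1/\eps$, has loss $\eps$, and has width $O(\eps^{-\theta}\log^\kappa N)$.
\end{enumerate}
\end{theorem}

We hide a plan with $n=\Theta(1/\eps)$ expensive orders among $n^2$ periods. A near-optimal plan must use exactly the hidden suppliers, and at least half of them in their hidden periods. Each of these suppliers sells some items that the others do not, so the corresponding variables must be kept. Over all possible hidden plans, these variables make up a constant fraction of the formulation. A rule of small width therefore rules out some hidden plan, and even this much information is hard to obtain.

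\subsection{Complexity-theoretic tools}

We use two published results.

\begin{theorem}[Valiant and Vazirani, 1986]\label{thm:vv}
Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of any formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{theorem}[Arora, Lund, Motwani, Sudan and Szegedy, 1998]\label{thm:pcp}
There are a rational $\gamma\in(0,1)$ and a polynomial-time map from Boolean circuits to graphs $G=(V,E)$ and integers $1\le b\le|V|$ such that $\vc(G)\le(1-\gamma)b$ if the circuit is satisfiable, and $\vc(G)\ge b$ otherwise.
\end{theorem}

After halving $\gamma$, we may assume that all circuits of size at most a given bound receive the same $V$ and $b$, both polynomial in that bound. To see this, let $b'$ be twice a polynomial upper bound on $b$. Take $\lfloor b'/b\rfloor$ disjoint copies of $G$ and $b'-b\lfloor b'/b\rfloor$ further disjoint edges, use the threshold $b'$, and pad with isolated vertices.

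\begin{lemma}\label{lem:exclude}
Let $M=M(s)$ be a polynomially bounded positive integer, computable in time polynomial in $s$. Suppose that a polynomial-time algorithm does the following for all large $s$. It receives a formula $\varphi$ of size $s$ and a circuit $f$ of size at most $s^2$ mapping assignments to $\{1,\ldots,M\}$. If $\varphi$ has a unique satisfying assignment $w$, it returns an element of $\{1,\ldots,M\}\setminus\{f(w)\}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{proof}
Let $l=\lceil\log_2M\rceil$. We maintain a list $\mathcal L$ of distinct strings of equal length, one of which is a prefix of $w$, starting with the empty string.

While $|\mathcal L|\ge2\cdot4^l$, draw a uniformly random affine map $g$ over $\mathbb F_2$ from these strings to $\{0,1\}^l$. By pairwise independence and Chebyshev's inequality, $g(\mathcal L)$ misses a given value with probability at most $2^l/|\mathcal L|$. It thus contains all values with probability at least $1/2$; redraw until it does. Let $f$ apply $g$ to the prefix of an assignment, reduce the result modulo $M$, and add one. This circuit has size at most $s^2$ for large $s$. Run the algorithm, and delete the listed strings that are mapped to its answer. At least one string is deleted, and the prefix of $w$ is not.

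When $|\mathcal L|<2\cdot4^l$, extend every string by one bit in both ways. When the strings reach full length, test them all. This finds $w$ in expected polynomial time. After imposing a polynomial time limit, Theorem~\ref{thm:vv} applies.
\end{proof}

\subsection{The instances}

Fix $\varphi$ of size $s$ and $\eps\le\gamma/48$. Let $V$ and $b$ be those of Theorem~\ref{thm:pcp} for circuits of size at most $s^3$. Let $n=2^r$ be the largest power of two with $n\le\gamma/(12\eps)$, so that $r\ge2$. Set
\[
m=2r\lceil|V|^{1/r}\rceil,\qquad NT=2n^2,\qquad\Gamma=7n^2 .
\]
We only use values of $\eps$ for which $r\le\sqrt{\log_2s}$. Then $n$ and $m^r\le(4r)^r|V|$ are polynomially bounded in $s$.

\paragraph{Candidates.}
Call two words in $\{1,\ldots,m\}^r$ \emph{opposite} if they differ in every position. A \emph{candidate} is a triple $\sigma=(p,q,\tau)$, where $p$ and $q$ are opposite words and $\tau\in\{0,\ldots,n^2-1\}$. For $a\in\{0,\ldots,n-1\}$, obtain $(A_a(\sigma),B_a(\sigma))$ from $(p,q)$ by exchanging the letters of $p$ and $q$ in the positions where the binary expansion of $a$ has a one. Also put
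\[
t_a(\sigma)=1+\bigl((\tau+a)\bmod n^2\bigr).
\]
For fixed $\sigma$, these $n$ periods are distinct.

\begin{lemma}\label{lem:words}
\begin{enumerate}
\item[(i)] For each $\sigma$, every word is opposite to some $A_a(\sigma)$.
\item[(ii)] The words $B_a(\sigma)$ and $A_{a'}(\sigma)$ are opposite if and only if $a=a'$.
\item[(iii)] For each $a$, the map $\sigma\mapsto(A_a(\sigma),B_a(\sigma),t_a(\sigma))$ is a bijection onto the triples $(A,B,t)$ with $A$ and $B$ opposite and $1\le t\le n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The words $A_a(\sigma)$ are all the words that take each letter from $p$ or from $q$. In each position, one of these two letters differs from any given letter, which proves (i). To differ from $B_a(\sigma)$ in a position, such a word must agree there with $A_a(\sigma)$, which proves (ii). For (iii), both the exchange of letters and the cyclic shift are invertible.
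\end{proof}

There are $M=m^r(m-1)^rn^2$ candidates. Number them in mixed radix, and let $f$ be a circuit of size at most $s^2$ that maps assignments $x$ to candidates. Apply Theorem~\ref{thm:pcp} to circuits for the following conditions on $x$, where $A$ ranges over words and $1\le t\le n^2$.
\begin{center}
\begin{tabular}{ll}
\hline
Graph & Condition\\
\hline
$F_{a,A}$ & $x$ satisfies $\varphi$, and $A_a(f(x))=A$\\
$G_{t,a}$ & $x$ satisfies $\varphi$, and $t_a(f(x))=t$\\
$G_{t,*}$ & $x$ satisfies $\varphi$, and $t_a(f(x))\ne t$ for all $a$\\
\hline
\end{tabular}
\end{center}
Decoding a candidate involves only arithmetic on $O(\log s)$ bits, so these circuits have size at most $s^3$ for large $s$.

\paragraph{Suppliers.}
There are four kinds.
\begin{center}
\begin{tabular}{llc}
\hline
Kind & One supplier for each & Transaction cost\\
\hline
Main & pair $(a,A)$ with $A$ a word & $2n$\\
Private vertex & pair $(a,u)$ with $u\in V$ & $n/b$\\
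Key & $a\in\{0,\ldots,n-1\}\cup\{*\}$ & $2$\\
Shared vertex & $u\in V$ & $1/b$\\
\hline
\end{tabular}
\end{center}
The main and private vertex suppliers with first coordinate $a$ form \emph{group} $a$.

\paragraph{Items.}
There are three kinds.
\begin{itemize}
\item \emph{Group items.} Each group $a$ has one entry item and one item for each pair $e\subseteq V$. They have unit demand in period $NT$ and no holding cost. Main supplier $(a,A)$ sells the entry item and the pairs that are not edges of $F_{a,A}$. Private vertex supplier $(a,u)$ sells the pairs containing $u$.
\item \emph{Period items.} Each period $t\le n^2$ has one entry item and one item for each pair $e\subseteq V$. They have unit demand in period $t$ and holding cost $\Gamma$. Key $a$, including $a=*$, sells the entry item and the pairs that are not edges of $G_{t,a}$. Every main supplier of group $a$ sells the same period items as key $a$. Shared vertex supplier $u$ sells the pairs containing $u$.
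\item \emph{Light items.} Let $Q$ be the total number of group and period items. For each word $B$ there are $Q$ light items of type $B$. They have unit demand in each period $k>n^2$ and no holding cost. They are sold by the main suppliers $(a,A)$ with $A$ opposite to $B$.
\end{itemize}
The instance is built in time polynomial in $s$. Since $m^r\ge16|V|$, the $(n+1)(|V|+1)$ suppliers that are not main number at most $nm^r$. Thus
\begin{equation}\label{eq:sizes}
NJ\le2nm^r,\qquad NI\le2Qm^r .
\end{equation}

\subsection{Near-optimal plans}

Assume that $\varphi$ has a unique satisfying assignment $w$, and write $A_a$, $B_a$ and $t_a$ for the values at the candidate $f(w)$.

\begin{lemma}\label{lem:rigid}
A plan of cost at most $(1+\eps)z^*$ has exactly one main order in each group $a$, placed with supplier $(a,A_a)$. For at least $n/2$ groups, this order is placed in period $t_a$.
\end{lemma}

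\begin{proof}
For each $a$, only $F_{a,A_a}$ among the graphs $F_{a,A}$ comes from a satisfiable circuit. For each $t\le n^2$, exactly one of the graphs $G_{t,a}$ and $G_{t,*}$ does; call its key the \emph{good} key of period $t$. Let $\mu_a$ and $\nu_t$ be the vertex cover numbers of these graphs divided by $b$. Then $\mu_a,\nu_t\le1-\gamma$, and every other graph has vertex cover number at least $b$.

Consider the plan that orders from $(a,A_a)$ in period $t_a$ for each $a$, orders from the good key in every other period $t\le n^2$, and adds the vertex orders of minimum covers. By Lemma~\ref{lem:words}(i), it serves all light items at no cost. Its cost is
\[
Z=\sum_{a=0}^{n-1}(2n+n\mu_a-2)+\sum_{t=1}^{n^2}(2+\nu_t)\le6n^2 .
\]
Consequently
\begin{equation}\label{eq:budget}
(1+\eps)z^*\le Z+6\eps n^2\le Z+\gamma n/2<\Gamma .
\end{equation}

Now fix a plan of cost at most $(1+\eps)z^*$. By \eqref{eq:budget}, it buys every item from a supplier that sells it, and it never stores a period item. Call a main order of group $a$ \emph{on time} if it is placed in $t_a$. Give each main order a \emph{credit} of $2$ if it is on time, and of $2-\gamma$ otherwise.

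We claim that, in each period $t\le n^2$, the costs of the key and shared vertex orders plus the credits of the main orders total at least $2+\nu_t$. The entry item requires at least one key or main order in $t$. If there are two or more, the total is at least $4-2\gamma\ge3-\gamma\ge2+\nu_t$. If there is exactly one, the shared vertex orders must cover its graph. For the good key or an on-time main order, this gives at least $2+\nu_t$. For any other order, it gives at least $(2-\gamma)+1\ge2+\nu_t$. This proves the claim.

Let $D_a$ be the transaction costs of group $a$ minus the credits of its main orders. Credits are nonnegative, so the claim shows that the plan costs at least
\[
\sum_aD_a+\sum_{t=1}^{n^2}(2+\nu_t)=Z+\sum_aE_a,
\qquad\text{where }E_a=D_a-(2n+n\mu_a-2).
\]
Each group has at least one main order, because of its entry item. There are three cases.
\begin{itemize}
\item There is one main order, with supplier $(a,A_a)$. The private vertex orders cover $F_{a,A_a}$. Thus $E_a\ge0$, and $E_a\ge\gamma$ if the order is not on time.
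\item There is one main order, with another supplier. The private vertex orders cost at least $n$, so $D_a\ge3n-2$ and $E_a\ge\gamma n$.
\item There are several main orders. Then $D_a\ge2(2n-2)\ge3n-2$, and again $E_a\ge\gamma n$.
\end{itemize}
By \eqref{eq:budget}, $\sum_aE_a\le\gamma n/2$. Hence only the first case occurs, and at most $n/2$ main orders are not on time.
\end{proof}

\subsection{Counting the retained variables}

For a group $a$, opposite words $A$ and $B$, and a period $t\le n^2$, define the \emph{bundle} $(a,A,B,t)$ to consist of the variables $X^{ij}_{tk}$ with $j=(a,A)$, $i$ a light item of type $B$, and $k>n^2$. The bundles are disjoint, and each has $Qn^2$ variables. A candidate $\sigma$ \emph{owns} the $n$ bundles $(a,A_a(\sigma),B_a(\sigma),t_a(\sigma))$. It \emph{survives} in $\mathcal A$ if at least $n/2$ of them are contained in $\mathcal A$.

\begin{lemma}\label{lem:survive}
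If $z(\mathcal A)\le(1+\eps)z^*$, then $f(w)$ survives in $\mathcal A$. If all candidates survive, then $\mathcal A$ has width at least $n^2/32$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rigid} to a plan attaining $z(\mathcal A)$. By Lemma~\ref{lem:words}(ii), the main order of group $a$ is the only open order that sells the light items of type $B_a$. If it is on time, the plan uses every variable of the bundle $(a,A_a,B_a,t_a)$. This proves the first statement.

By Lemma~\ref{lem:words}(iii), each bundle has exactly one owner. Moreover, $(m-1)^r\ge m^r/2$, because $m\ge2r$. If all candidates survive, then by \eqref{eq:sizes},
\[
|\mathcal A|\ge M\cdot\frac n2\cdot Qn^2
\ge\frac14(nm^r)(Qm^r)n^4
\ge\frac{NI\times NJ\times NT^2}{64}.
\]
The width is therefore at least $NT/64=n^2/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_0=\gamma^2/(32\cdot24^2)$. Then $c_0\le\gamma/48$, and $n>\gamma/(24\eps)$ gives $n^2/32>c_0/\eps^2$.

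Suppose that, for all large $s$, a rule of loss $\eps$ has width less than $c_0/\eps^2$ on the instances above and runs on them in time polynomial in $s$. Given $\varphi$ and $f$, build the instance, run the rule, and inspect the $M$ candidates. By Lemma~\ref{lem:survive}, some candidate does not survive, and it differs from $f(w)$ whenever $w$ is the unique satisfying assignment. Returning it satisfies the hypothesis of Lemma~\ref{lem:exclude}, so $\mathrm{NP}=\mathrm{RP}$.

For (a), $\eps$ is fixed, so $r\le\sqrt{\log_2s}$ for large $s$, and $NT=2n^2=\Theta(\eps^{-2})$. If the width reached $c_0/\eps^2$ on only finitely many of the instances, the preceding argument would apply.

For (b), take $\eps=2^{-\lfloor\sqrt{\log_2s}\rfloor}$. Again $r\le\sqrt{\log_2s}$, and both $N$ and $1/\eps$ are polynomially bounded in $s$. Hence $\log N=O(\log^2(1/\eps))$. A width of $O(\eps^{-\theta}\log^\kappa N)$ with $\theta<2$ is then less than $c_0/\eps^2$ for all large $s$, and the same argument applies.
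\end{proof}

\section{Final conclusions}
\label{sec:final}

The two reductions of C\'ardenas-Barr\'on et al.\ (2021) leave very different room for improvement in the worst case. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time strengthening of their exact preprocessing always removes a constant fraction of the variables. Their window heuristic, in contrast, can be replaced by a rule with loss $\eps$ whose width is $\eps^{-2}$ times two logarithmic factors. Unless $\mathrm{NP}=\mathrm{RP}$, the exponent two is the best possible.

The lower bounds concern the elimination of variables from \eqref{FL0}--\eqref{FL3}; they do not apply to reformulations in other variables. The hard instances have $NT=\Theta(\eps^{-2})$, and we have not settled the case of much longer horizons or whether the logarithmic factors are needed. Finally, Theorem~\ref{thm:upper} is an asymptotic guarantee. Its bound exceeds the horizons of the published benchmarks, and the rule has not been tested computationally.

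\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Absi, N., \& van den Heuvel, W. (2019). Worst case analysis of Relax and Fix heuristics for lot-sizing problems. \emph{European Journal of Operational Research, 279}, 449--458.
\item Arora, S., Lund, C., Motwani, R., Sudan, M., \& Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM, 45}, 501--555.
\item Basnet, C., \& Leung, J. M. Y. (2005). Inventory lot-sizing with supplier selection. \emph{Computers \& Operations Research, 32}, 1--14.
\item Birk, Y., Linial, N., \& Meshulam, R. (1993). On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. \emph{IEEE Transactions on Information Theory, 39}, 186--191.
\item Bitran, G. R., Magnanti, T. L., \& Yanasse, H. H. (1984). Approximation methods for the uncapacitated dynamic lot size problem. \emph{Management Science, 30}, 1121--1140.
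\item C\'ardenas-Barr\'on, L. E., Gonz\'alez-Velarde, J. L., \& Trevi\~no-Garza, G. (2015). A new approach to solve the multi-product multi-period inventory lot sizing with supplier selection problem. \emph{Computers \& Operations Research, 64}, 225--232.
\item C\'ardenas-Barr\'on, L. E., Melo, R. A., \& Santos, M. C. (2021). Extended formulation and valid inequalities for the multi-item inventory lot-sizing problem with supplier selection. \emph{Computers \& Operations Research, 130}, 105234. arXiv:2002.09916.
\item Hochbaum, D. S. (1982). Heuristics for the fixed cost median problem. \emph{Mathematical Programming, 22}, 148--162.
\item Kilby, P., Slaney, J., \& Walsh, T. (2005). The backbone of the travelling salesperson. In \emph{Proceedings of IJCAI 2005}.
\item Kirschstein, T., \& Meisel, F. (2019). A multi-period multi-commodity lot-sizing problem with supplier selection, storage selection and discounts for the process industry. \emph{European Journal of Operational Research, 279}, 393--406.
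\item Krarup, J., \& Bilde, O. (1977). Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In \emph{Numerische Methoden bei Optimierungsaufgaben, Band 3}. Birkh\"auser.
\item Lokshtanov, D., Panolan, F., Ramanujan, M. S., \& Saurabh, S. (2017). Lossy kernelization. In \emph{Proceedings of STOC 2017}.
\item Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory, 13}, 55--65.
\item Sivakumar, D. (1999). On membership comparable sets. \emph{Journal of Computer and System Sciences, 59}, 270--280.
\item Thorup, M., \& Zwick, U. (2005). Approximate distance oracles. \emph{Journal of the ACM, 52}, 1--24.
\item Valiant, L. G., \& Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science, 47}, 85--93.
\item Van Vyve, M., \& Wolsey, L. A. (2006). Approximate extended formulations. \emph{Mathematical Programming, 105}, 501--522.
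\end{list}

\end{document}
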